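\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\pr}[1]{\Pr[#1]}
\newcommand{\NC}{\mathrm{NCPROB}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Arb}{\textnormal{\textsc{Arbitrary}}}
\newcommand{\Emp}{\textnormal{\textsc{Empirical}}}
\newcommand{\Rank}{\textnormal{\textsc{Rank}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact p-values for one-sided Kolmogorov-Smirnov type statistics are \#P-hard in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
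For $n$ uniform points on a line, the probability that the empirical distribution function stays on one side of a given boundary can be computed in $O(n^2)$ operations. We prove that the same problem in the plane is \#P-hard. This holds even if the boundary is itself an empirical distribution function and the p-value is known to lie in a prescribed interval, such as $(0.049,0.051)$.

The rank version of the problem, which arises in tests of independence, is \#P-complete. Equivalently, it is \#P-complete to count the permutations below a given one in the strong Bruhat order. We also prove hardness for the classical bivariate Kolmogorov-Smirnov statistic, both under a given discrete null and in the two-sample permutation test.

The proof treats the non-crossing probability as a polynomial in the spacings of the boundary. Modulo a prime $p$, the sample splits into points of mass $1$ and points of mass $p$. Negative spacings then cancel every configuration in which the points of mass $p$ fail to touch the boundary at chosen places.
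\end{abstract}

\begin{keyword}
Multivariate goodness-of-fit \sep Boundary crossing \sep Rank tests \sep Counting complexity \sep Bruhat order
\end{keyword}

\maketitle

\section{Introduction}

Let $U_1,\ldots,U_n$ be independent uniform points in $[0,1]^d$, with empirical cumulative distribution function (eCDF) $F_n(t)=\frac1n\sum_i\one(U_i\le t)$. Inequalities between vectors are read coordinatewise. Given points $B_1,\ldots,B_n\in[0,1]^d$, consider the boundary $b(t)=\sum_i\one(B_i\le t)$ and the one-sided non-crossing probability
\begin{align}\label{eq:ncprob}
\NC(B_1,\ldots,B_n):=\pr{\forall t\in[0,1]^d:\ b(t)\le nF_n(t)}.
\end{align}
When $d=1$ and the $B_i$ are sorted, this is the probability that the order statistics satisfy $U_{(i)}\le B_i$ for all $i$. It yields the $p$-values of the one-sided statistics in the Kolmogorov-Smirnov family, and \citet{Moscovich2023} showed how to compute it in $O(n^2)$ operations.

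It is natural to ask for a similar algorithm, or any polynomial-time algorithm, for bivariate data. We show that none exists unless all counting problems in \#P can be solved in polynomial time, which would imply $\mathrm{P}=\mathrm{NP}$. Throughout, hardness refers to polynomial-time Turing reductions.

\begin{theorem}\label{thm:main}
Let $d=2$ and fix rationals $0<\alpha_1<\alpha_2<1$. Computing $\NC(B_1,\ldots,B_n)$ is \#P-hard. It remains so when all coordinates are multiples of $1/M$, for an integer $M$ bounded by a polynomial in $n$, and the input is promised to satisfy
\[
\alpha_1<1-\NC(B_1,\ldots,B_n)<\alpha_2 .
\]
The same is true with $nF_n(t)\le b(t)$ in place of $b(t)\le nF_n(t)$ in \eqref{eq:ncprob}.
\end{theorem}

For such inputs the probability is a multiple of $M^{-2n}$. So the theorem also rules out, under the same assumption, an algorithm with additive error $\epsilon$ and running time polynomial in $n$ and $\log(1/\epsilon)$. It extends to every $d\ge2$ by padding the $B_i$ with ones, or with zeros for the reversed inequality.

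A second form of the problem concerns ranks. For a permutation $u$ of $[n]=\{1,\ldots,n\}$, let $H_u(i,j)=\#\{k\le i: u(k)\le j\}$. Given a permutation $w$, put
\begin{align}\label{eq:R}
R(w):=\#\{u:\ H_u(i,j)\ge H_w(i,j)\text{ for all } i,j\}.
\end{align}
Then $R(w)/n!$ is the probability that the eCDF of the ranks of a uniform sample in the square stays above the boundary $H_w/n$. The set counted in \eqref{eq:R} is also the set of permutations below $w$ in the strong Bruhat order \citep[Theorem 2.1.5]{BjornerBrenti2005}.

\begin{theorem}\label{thm:rank}
Computing $R(w)$ is \#P-complete.
\end{theorem}

In these two results the null distribution is fixed and the boundary is the input. One may instead fix the statistic and let the null distribution vary. The classical statistics are $D=\sup_t|F_n(t)-F(t)|$ and $D^+=\sup_t(F_n(t)-F(t))$, where $F_n$ is now the eCDF of a sample from $F$. In their two-sample versions, $F$ is replaced by the eCDF of a second sample.

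\begin{theorem}\label{thm:classical}
In two dimensions, each of the following is \#P-hard, both for $D$ and for $D^+$.
\begin{enumerate}
\item[(a)] Given $n$ in unary, a finitely supported $F$ with rational masses, and a threshold, compute the probability that the statistic exceeds the threshold.
\item[(b)] Given a pooled sample (ties allowed), the two sample sizes, and a threshold, compute the probability that the two-sample statistic exceeds the threshold under random relabeling.
\end{enumerate}
\end{theorem}

\subsection{Outline}

The main contribution is the reduction that proves Theorems~\ref{thm:main} and~\ref{thm:rank}. Section~\ref{sec:motivation} explains where the probabilities above arise, and Section~\ref{sec:existing} surveys earlier algorithms and hardness results. Section~\ref{sec:background} introduces the non-crossing polynomial and two ways of extracting information from it. The reduction is given in Section~\ref{sec:reduction}. Theorem~\ref{thm:classical} has a shorter proof, which appears in Section~\ref{sec:classical}.

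\section{Motivation}\label{sec:motivation}

\subsection{Goodness-of-fit testing}

A sample from a fully specified bivariate density can be mapped to a uniform sample in the square \citep{Rosenblatt1952}. This is the basis of the multivariate Kolmogorov-Smirnov test of \citet{Justel1997}. A one-sided statistic of Kolmogorov-Smirnov type for the transformed sample has the form
\[
S=\sup_t\psi(t,F_n(t)),
\]
where $\psi$ is monotone in its second argument. The choice of $\psi$ gives the weighted statistics and the analogues of Higher Criticism and of the Berk-Jones statistics. The event $S\le s$ says that $nF_n$ does not cross a boundary determined by $\psi$ and $s$. Every boundary occurs, as one sees from $\psi(t,v)=b(t)/n-v$ and $s=0$. Thus a routine for this family, of the kind available on the line, has to evaluate \eqref{eq:ncprob}.

Call a boundary \emph{empirical} if it counts $n$ given points, as in \eqref{eq:ncprob}. On the line, every one-sided boundary with a nonzero non-crossing probability can be replaced by an empirical one \citep[Appendix A]{Moscovich2023}. In the plane, the empirical boundaries form a much smaller class, and one might hope that they are tractable. Most of our work goes into showing that they are not.

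\subsection{Rank tests of independence}

If the two coordinates of the data are independent and continuous, their ranks form a uniformly random permutation $u$. Statistics built from $H_u$ are therefore distribution-free. Tests of independence based on the joint and marginal eCDFs go back to \citet{Blum1961}, and \citet{Scaillet2005} studies a one-sided Kolmogorov-Smirnov type test of positive quadrant dependence. Exact calibration of a one-sided rank statistic requires counting the permutations for which $H_u$ stays on one side of a boundary. By Theorem~\ref{thm:rank}, this is intractable in general.

\subsection{Additional applications}

The number $R(w)$ is the number of Schubert cells in the Schubert variety indexed by $w$ in the complex flag manifold. Hence the Euler characteristics and the Poincar\'e polynomials of these varieties are \#P-hard to compute.

\begin{remark}\label{rem:mc}
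Our theorems concern exact and high-precision computation. The crossing event for \eqref{eq:ncprob} is a union of at most $n^2$ binomial tail events. The sampling method of \citet{Karp1989} therefore estimates the $p$-value to relative error $\epsilon$ in time polynomial in the input length and $1/\epsilon$; see \citet{NaimanPriebe2001} for related statistical uses. Theorem~\ref{thm:main} shows that $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$.
\end{remark}

\section{Existing methods and results}\label{sec:existing}

\subsection{One dimension}

Exact methods on the line include the determinant of \citet{Steck1971}, the recursion of \citet{Noe1972}, and the Poisson propagation of \citet{Khmaladze2001}. The last of these was accelerated by \citet{MoscovichNadler2017} and \citet{Moscovich2023}. All of them run in polynomial time. \citet{PitmanStanley2002} studied the one-sided probability as a polynomial in the spacings of the boundary, and we take the same view in the plane.

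\subsection{Several dimensions}

The bivariate tests of \citet{Peacock1983}, \citet{Fasano1987} and \citet{Justel1997} are calibrated by simulation. The two-sample test of \citet{Bickel1969} uses the permutation distribution. Evaluating the statistic $D$ itself is NP-hard when the dimension is part of the input \citep{Gnewuch2009}. In the plane that task is easy, and the difficulty lies in the null distribution.

Permanents are known to appear in the joint distribution of order statistics from different populations \citep{BapatBeg1989,Glueck2008}. Our proof of Theorem~\ref{thm:classical} uses a similar connection. It does not extend to the uniform null, because the matrix of cell probabilities then has rank one.

\subsection{Counting problems}

We use three published results.
\begin{itemize}
\item Computing the permanent of a $0/1$ matrix is \#P-complete \citep{Valiant1979}.
\item Counting the independent sets of a bipartite graph, a problem known as \#BIS, is \#P-complete \citep{ProvanBall1983}.
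\item Under the counting exponential time hypothesis (\#ETH), \#BIS on $n$ vertices cannot be solved in time $2^{o(n)}$ \citep{Brand2019}.
\end{itemize}

The closest precedent for Theorem~\ref{thm:rank} is due to \citet{DittmerPak2020}. They proved that counting the permutations below a given one in the \emph{weak} Bruhat order is \#P-complete. Weak-order intervals are sets of linear extensions, and their proof builds on the work of \citet{BrightwellWinkler1991} on that problem. For certain pattern-avoiding $w$, \citet{Sjostrand2007} expressed $R(w)$ as a number of rook placements. We know of no earlier hardness result for the strong order, or for bivariate non-crossing probabilities.

From these papers and from \citet{Valiant1979} we borrow the general plan of counting modulo many small primes. Polynomial interpolation is also a standard tool in such reductions. The constructions of Section~\ref{sec:reduction} are, to our knowledge, new.

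\section{Technical background}\label{sec:background}

\subsection{The non-crossing polynomial}

A \emph{grid} is a set of cells $[m_1]\times[m_2]$, where the first index is the column and the second is the row. A \emph{configuration} $f$ is a sequence of cells, called its points, with repetitions allowed. Let $H_f(i,j)$ be the number of points of $f$ with column at most $i$ and row at most $j$. This agrees with the earlier notation if a permutation $u$ is identified with the points $(k,u(k))$.

Give column $i$ a weight $x_i$ and row $j$ a weight $y_j$. Let $\wt(f)$ be the product of $x_iy_j$ over the points $(i,j)$ of $f$. For a sample size $n$ and a boundary $b$ on the grid with values in $\{0,\ldots,n\}$, define
\begin{align}\label{eq:Z}
Z_b(x,y):=\sum_{f\text{ has }n\text{ points},\ H_f\le b}\wt(f).
\end{align}
The configurations in this sum are called \emph{admissible}. Suppose that the unit square is cut into columns of widths $x_i$ and rows of heights $y_j$. Then $Z_b(x,y)$ is the probability that $nF_n$ is at most $b$ at the upper right corner of every cell. We will also evaluate $Z_b$ at negative weights.

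With the convention $b(0,\cdot)=b(\cdot,0)=0$, write
\[
\Delta b(i,j)=b(i,j)-b(i-1,j)-b(i,j-1)+b(i-1,j-1).
\]
The boundary $b$ is \emph{empirical} if $b=H_g$ for a configuration $g$ of $n$ points. This holds exactly when $\Delta b\ge0$ and $b(m_1,m_2)=n$.

\subsection{Stepwise propagation}\label{sec:propagation}

To compute \eqref{eq:Z}, visit the cells column by column, and let a cell that receives $r$ points contribute $(x_iy_j)^r/r!$. Keep the accumulated weight of each possible vector of row totals, and discard the vectors that violate $b$ at the end of each column. Finally, add the weights of the vectors with sum $n$ and multiply by $n!$.

There are at most $\binom{n+m_2}{n}$ vectors. With a single row this is Poisson propagation, up to normalization. With $O(n)$ rows the running time is $2^{O(n)}$ times a polynomial in the input length.

\subsection{Evaluation modulo primes}

\begin{lemma}\label{lem:mod}
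Let $P(q_1,\ldots,q_m)$ be an integer polynomial specified by an input of length $L$. Assume that $m$, the degree of $P$, and the logarithm of the sum of the absolute values of its coefficients are polynomial in $L$. Suppose that, for every prime $\ell$ and every vector of residues $q$, we can find $P(q)\bmod\ell$ in time polynomial in $L$ and $\ell$. Then we can compute in polynomial time:
\begin{enumerate}
\item[(a)] the value of $P$, or of any homogeneous part of $P$, at an integer vector;
\item[(b)] the coefficients of the polynomial in $z$ obtained by substituting integer polynomials $q_i(z)$, given by their coefficient lists, into $P$ or into a homogeneous part of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an integer vector $q$ we have $|P(q)|\le2^T$, with $T$ polynomial in $L$ and in the bit length of $q$. The first $T+2$ primes are of size $O(T\log T)$, and their product exceeds $2^{T+1}$. So the Chinese remainder theorem gives $P(q)$. Interpolating $z\mapsto P(zq)$ gives the homogeneous parts. A further interpolation gives (b).
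\end{proof}

\subsection{Fixing the margins}

A one-sided boundary only bounds the number of points in the first few columns. An extreme coefficient of the non-crossing polynomial turns these bounds into equalities.

\begin{lemma}\label{lem:margins}
Let $S_1,\ldots,S_k$ be disjoint sets of columns, called strips, and let $n_1+\cdots+n_k=n$. Multiply the weight of each column in $S_l$ by $z^{k+1-l}$. Let $f$ have $n$ points, of which $a_l$ lie in $S_1\cup\cdots\cup S_l$. Suppose that $a_l\le n_1+\cdots+n_l$ for all $l$. Then the power of $z$ acquired by $\wt(f)$ is at most $\sum_l(n_1+\cdots+n_l)$, with equality exactly when $f$ has $n_l$ points in $S_l$ for every $l$. The same holds with both inequalities reversed, and for rows.
\end{lemma}

\begin{proof}
A point in $S_l$ is counted in $a_l,\ldots,a_k$, so the power of $z$ is $a_1+\cdots+a_k$.
\end{proof}

\section{The reduction}\label{sec:reduction}

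We consider three problems.
\begin{itemize}
\item \Arb: given $n$ in unary, a grid, a boundary $b$, and integer weights $x,y$, compute $Z_b(x,y)$.
\item \Emp: the same problem, restricted to empirical boundaries.
\item \Rank: given a permutation $w$, compute $R(w)$.
\end{itemize}
The proof is the chain of reductions
\[
\#\mathrm{BIS}\ \longrightarrow\ \Arb\ \longrightarrow\ \Emp\ \longrightarrow\ \Rank\ \longrightarrow\ \NC .
\]
The second arrow is the main step.

\subsection{Arbitrary boundaries}

\begin{proposition}\label{prop:arb}
\#BIS reduces to \Arb.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a bipartite graph with nonempty sides $[a]$ and $[a']$. Let $I(\Gamma)$ be its number of independent sets, and put $n=a+a'$. In this proof, number the columns $0,\ldots,2a$ and the rows $0,\ldots,2a'$. Set
\begin{align*}
b(0,0)&=0,\\
b(2i,2a')&=a'+i &&(0\le i\le a),\\
b(2a,2j)&=a+j &&(0\le j\le a'),\\
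b(2i-1,2j-1)&=i+j-1 &&(ij\text{ an edge of }\Gamma),
\end{align*}
and $b=n$ in all other cells.

Start with unit weights. Apply Lemma~\ref{lem:margins} to the column strips $\{0\},\{1,2\},\ldots,\{2a-1,2a\}$ with counts $a',1,\ldots,1$. Apply it also to the corresponding row strips with counts $a,1,\ldots,1$. Let $E$ be the sum of the two bounds in the lemma. Then $Z_b$ becomes a polynomial in $z$ of degree at most $E$. Its coefficient of $z^E$ counts the admissible configurations that have exactly these margins.

In such a configuration the cell $(0,0)$ is empty. Hence the $a'$ points of column $0$ fill the row strips $\{2j-1,2j\}$, one each. The other $a$ points lie in row $0$, one in each column strip $\{2i-1,2i\}$. Let $\sigma_i$ indicate that column $2i-1$ is occupied, and let $\tau_j$ indicate that row $2j-1$ is occupied. Then
\[
H_f(2i-1,2j-1)=i+j-2+\sigma_i+\tau_j .
\]
So the remaining constraints say precisely that $\sigma_i+\tau_j\le1$ on every edge. Each such pair $(\sigma,\tau)$ corresponds to $n!$ sequences of points. The coefficient of $z^E$ is therefore $n!\,I(\Gamma)$, and it can be found by interpolation.
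\end{proof}

This reduction uses one sample point per vertex and only positive weights, which has two further consequences.

\begin{corollary}\label{cor:arb}
Consider non-crossing probabilities of $n$ uniform points in the square, for arbitrary upper boundaries on rational grids with $O(n)$ rows and columns.
\begin{enumerate}
\item[(a)] Under \#ETH they cannot be computed in time $2^{o(n)}$ times a polynomial in the input length. Thus the exponent in Section~\ref{sec:propagation} is optimal up to a constant factor.
\item[(b)] A fully polynomial randomized approximation scheme for them would give one for \#BIS.
\end{enumerate}
\end{corollary}

\begin{proof}
There are at most $(2n+1)^{2n}$ configurations in the preceding proof. For an integer $z\ge(2n+1)^{2n}/\epsilon$, the number $Z_b/(n!\,z^E)$ therefore lies in $[I(\Gamma),I(\Gamma)+\epsilon]$. Normalizing $x$ and $y$ to have sum one turns $Z_b$ into a probability and changes it by a known factor. Since $I(\Gamma)$ is a positive integer, both claims follow.
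\end{proof}

Whether \#BIS has such a scheme is a well-known question raised by \citet{Dyer2004}.

\subsection{From arbitrary to empirical boundaries}\label{sec:key}

An arbitrary boundary can have negative increments $\Delta b$. We make them nonnegative by adding $p$ times an empirical boundary and enlarging the sample accordingly. Modulo the prime $p$, the added sample points behave like a separate sample of \emph{heavy} points, each of mass $p$. The difficulty is that heavy points may move up or to the right. This leaves slack under the boundary and switches off the constraints on the original, \emph{light} points. We choose signed column weights under which all such moves cancel.

\begin{definition}\label{def:refined}
Start from a grid with $K$ cells, whose rows and columns we call \emph{original}. For each cell $k=(i,j)$, insert three consecutive columns $L_k,R_k,P_k$ in the gap after original column $i$. Also insert two consecutive rows $\lo_k,\hi_k$ in the gap after original row $j$. Groups inserted in the same gap are placed one after another, in a fixed order. The result is the \emph{refined grid}.

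The \emph{checkpoint} of $k$ is the cell $c_k=(R_k,\lo_k)$. The \emph{reference configuration} $g^*$ consists of the $3K$ points
\[
(L_k,\hi_k),\qquad (R_k,\lo_k),\qquad (P_k,\hi_k).
\]
The \emph{strips} $S_1,\ldots,S_{2K}$ are the sets $\{L_k,R_k\}$ and $\{P_k\}$, listed from left to right.

A configuration $g$ of $3K$ points is \emph{tight} if all its points lie in inserted rows, with two points in each strip $\{L_k,R_k\}$ and one in each strip $\{P_k\}$. Its \emph{signed weight} $\omega(g)$ is the product of a factor $-1$ for each point in a column $L_k$ and a factor $2$ for each point in a column $R_k$.
\end{definition}

\begin{lemma}\label{lem:cancel}
For a set $C$ of checkpoints, let
\[
\kappa(C):=\sum_{g\text{ tight},\ H_g\le H_{g^*}-\one_C}\omega(g).
\]
Then $\kappa(C)=0$ whenever $C$ is nonempty, and $0<\kappa(\emptyset)\le2^K(2K)^{6K}$.
\end{lemma}

\begin{proof}
Group the tight configurations by their \emph{profile}, which records the strip and the row of every point. The profile determines the slack $h=H_{g^*}-H_g$ in every column other than the columns $L_k$. Fix a profile for which $h\ge\one_C$ in all those columns; the other profiles contribute nothing.

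It remains to choose, for each $k$, which of the two points of $\{L_k,R_k\}$ lie in $L_k$. This choice affects only the constraints in column $L_k$, and that column contains no checkpoint. So the contribution of the profile is a product $\prod_k\varphi_k$, where $\varphi_k$ is the total signed weight of the allowed choices for $k$.

Fix $k$ and drop it from the notation. Let $r_1\le r_2$ be the rows of the two points. Let $h_0(j)\ge0$ be the slack at row $j$ in the column just before $L$. By tightness, $h_0=0$ in the top row. The constraint in column $L$ is
\begin{align}\label{eq:L}
\#\{\text{points in }L\text{ with row}\le j\}\le h_0(j)+\one(j\ge\hi)\qquad\text{for all }j.
\end{align}
In column $R$ we know that
\begin{align}\label{eq:Rcol}
h(R,j)=h_0(j)+\one(j\ge\lo)+\one(j\ge\hi)-\one(j\ge r_1)-\one(j\ge r_2)\ge0 .
\end{align}
There are four choices.
\begin{enumerate}
\item Neither point lies in $L$. This is always allowed and has weight $4$.
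\item Both points lie in $L$. This violates \eqref{eq:L} in the top row.
\item Only the point in row $r_2$ lies in $L$. For $j\ge r_2$, inequality \eqref{eq:Rcol} gives $h_0(j)+\one(j\ge\hi)\ge1$. So this is always allowed, and it has weight $-2$.
\item Only the point in row $r_1$ lies in $L$. The weight is again $-2$. Condition \eqref{eq:L} holds for $j<r_1$ and for $j\ge\hi$. It also holds for $r_1\le j<\lo$, since there \eqref{eq:Rcol} gives $h_0(j)\ge1$. The only row left is $j=\lo$. So this choice is forbidden exactly when $r_1\le\lo$ and $h_0(\lo)=0$.
\end{enumerate}
Adding the weights of the allowed choices gives
\[
\varphi_k=2\cdot\one\big(r_1\le\lo\text{ and }h_0(\lo)=0\big).
\]

If $\varphi_k\ne0$, then \eqref{eq:Rcol} at $j=\lo$ gives $h(c_k)=0$. This is impossible for $c_k\in C$, which proves the first claim. For $C=\emptyset$, each profile contributes $0$ or $2^K$, and the profile of $g^*$ contributes $2^K$. There are at most $(2K\cdot2K)^{3K}$ profiles, which proves the second claim.
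\end{proof}

\begin{proposition}\label{prop:emp}
\Arb\ reduces to \Emp.
\end{proposition}

\begin{proof}
Let the given instance have sample size $n_0\ge1$, a grid with $K$ cells, boundary $\beta$, and weights $x,y$. Fix a prime $p>n_0(2K+1)$. We construct an empirical boundary on the refined grid whose polynomial reveals $Z_\beta(x,y)$ modulo $p$.

\medskip\noindent\emph{The boundary.}
Let $b_0(c_k)=\beta(k)$ at the checkpoints, and let $b_0=n_0$ in all other cells. Put
\[
b=pH_{g^*}+b_0,\qquad n=3Kp+n_0 .
\]
Write $\gamma_k=n_0-\beta(k)$, so that $0\le\gamma_k<p$. The increment $\Delta b$ equals $n_0$ in the lower left cell. On the six cells associated with $k$ it is
\[
\begin{array}{c|ccc}
\hi_k & p & \gamma_k & p-\gamma_k\\
\lo_k & 0 & p-\gamma_k & \gamma_k\\ \hline
 & L_k & R_k & P_k
\end{array}
\]
and it vanishes everywhere else. The increments are nonnegative and sum to $n$. Hence $b$ is empirical.

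\medskip\noindent\emph{The weights.}
The original columns and rows keep their weights. Every inserted row gets weight $z$. A column in the strip $S_l$ gets weight $z^{2K+1-l}$ times $-1$, $2$ or $1$, according as it is of type $L$, $R$ or $P$. The weight $q_c$ of a cell $c$ is the product of its column and row weights. It is an integer multiple of a power of $z$ with exponent at most $2K+1$. Write $e(f)$ for the sum of these exponents over the points of a configuration $f$.

With these weights, $Z_b$ is an integer polynomial in $z$ of degree at most $n(2K+1)$. We find it by interpolation, using the oracle for \Emp.

\medskip\noindent\emph{Splitting the sample.}
Introduce an indeterminate $X_c$ for every cell. Then
\begin{align}\label{eq:frobenius}
\Big(\sum_cq_cX_c\Big)^{n}\equiv\Big(\sum_cq_c^pX_c^p\Big)^{3K}\Big(\sum_cq_cX_c\Big)^{n_0}\pmod p .
\end{align}
The exponents of a monomial in the $X_c$ form a table of cell counts, and admissibility depends only on this table. Sum the coefficients of the admissible monomials on both sides of \eqref{eq:frobenius}. This gives
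\begin{align}\label{eq:split}
Z_b\equiv\sum_{(g,f):\ pH_g+H_f\le b}\wt(g)^p\,\wt(f)\pmod p,
\end{align}
where $g$ has $3K$ points and $f$ has $n_0$ points. These are the heavy and the light points.

Let $C(f)$ be the set of cells at which $H_f>b_0$. Since $H_f\le n_0$, it consists of checkpoints. Since $|H_f-b_0|\le n_0<p$, we have
\begin{align}\label{eq:lex}
pH_g+H_f\le b\quad\Longleftrightarrow\quad H_g\le H_{g^*}-\one_{C(f)} .
\end{align}

\medskip\noindent\emph{Extracting a coefficient.}
Let $E=e(g^*)$. The term of \eqref{eq:split} indexed by $(g,f)$ has exponent $p\,e(g)+e(f)$, and $e(f)\le n_0(2K+1)<p$. So the coefficient of $z^{pE}$ collects the pairs with $e(f)=0$ and $e(g)=E$.

The condition $e(f)=0$ says that all light points lie in original rows and original columns. In that case $H_f(c_k)$ equals $H_f(k)$ computed on the original grid. Hence $C(f)$ is empty exactly when $f$ is admissible for $\beta$.

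By \eqref{eq:lex}, the heavy points satisfy $H_g\le H_{g^*}$. Reading this inequality along the top row shows that Lemma~\ref{lem:margins} applies to the strips $S_l$, with counts $2,1,2,1,\ldots$. The rows contribute at most $3K$ to $e(g)$, with equality exactly when all heavy points lie in inserted rows. Hence $e(g)=E$ exactly when $g$ is tight. In that case $\wt(g)^p\equiv\omega(g)z^{pE}$ by Fermat's little theorem.

Lemma~\ref{lem:cancel} now gives
\begin{align}\label{eq:key}
[z^{pE}]\,Z_b\equiv\sum_{f\text{ on the original grid}}\wt(f)\,\kappa(C(f))=\kappa(\emptyset)\,Z_\beta(x,y)\pmod p .
\end{align}

\medskip\noindent\emph{Recovering the value.}
The integer $\kappa(\emptyset)$ depends only on the grid. To find it modulo $p$, apply \eqref{eq:key} with the constant boundary $n_0$ and with weight vectors $(1,0,\ldots,0)$, for which the non-crossing polynomial equals $1$. If $p$ does not divide $\kappa(\emptyset)$, then \eqref{eq:key} yields $Z_\beta(x,y)\bmod p$.

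By Lemma~\ref{lem:cancel}, at most $K+6K\log_2(2K)$ primes divide $\kappa(\emptyset)$. Also $|Z_\beta(x,y)|\le(\|x\|_1\|y\|_1)^{n_0}$. So polynomially many primes above $n_0(2K+1)$, all of polynomial magnitude, determine $Z_\beta(x,y)$ by the Chinese remainder theorem.
\end{proof}

\subsection{From empirical boundaries to ranks}

A permutation carries no weights. We imitate a column of weight $x_i$ by a block of columns whose size is congruent to $x_i$ modulo a prime.

\begin{proposition}\label{prop:rank}
\Emp\ reduces to \Rank.
\end{proposition}

\begin{proof}
Let $b=H_g$, where $g$ has $n$ points. Write $r_i(f)$ and $s_j(f)$ for the numbers of points of $f$ in column $i$ and in row $j$. With $(X)_r=X(X-1)\cdots(X-r+1)$, define
\[
Q(X,Y):=\sum_{f\text{ admissible}}\ \prod_i(X_i)_{r_i(f)}\prod_j(Y_j)_{s_j(f)} .
\]
The homogeneous part of $Q$ of degree $2n$ is $Z_b$. Every residue class modulo $\ell$ meets the interval $[n,n+\ell)$. By Lemma~\ref{lem:mod}, it therefore suffices to evaluate $Q$ at integers $X_i,Y_j\ge n$, in time polynomial in the input length and in $|X|=\sum_iX_i$ and $|Y|=\sum_jY_j$.

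Replace column $i$ by a block of $X_i$ columns and row $j$ by a block of $Y_j$ rows. Call the resulting $|X|\times|Y|$ array the \emph{board}. A \emph{placement} is a set of $n$ cells of the board in distinct rows and distinct columns. Call it admissible if the blocks containing its cells form an admissible configuration. There are exactly $Q(X,Y)/n!$ admissible placements.

Extend the board to a square of side $N=|X|+|Y|-n$, by appending a last block of $|Y|-n$ columns and a last block of $|X|-n$ rows. Define a table $T$ of block counts as follows. On the board it equals the table of cell counts of $g$. The last row block has entries $X_i-r_i(g)$, the last column block has entries $Y_j-s_j(g)$, and their common entry is $0$. The margins of $T$ are the block sizes.

Lemma~\ref{lem:blocks} in \ref{app:blocks} provides a permutation $w$ of $[N]$ with block counts $T$, such that $H_u\le H_w$ holds everywhere as soon as it holds at the block corners. All permutations have the same counts at the corners on the outer edges of the square. At the other corners, $H_w$ equals $b$.

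Every permutation $u$ has at least $|X|+|Y|-N=n$ points on the board, and $H_u\le H_w$ allows at most $n$. Hence $H_u\le H_w$ holds exactly when the points of $u$ on the board form an admissible placement. To complete a placement to such a permutation, match the unused columns of the board to the appended rows, and the unused rows of the board to the appended columns. Therefore
\[
\#\{u:H_u\le H_w\}=\frac{Q(X,Y)}{n!}\,(|X|-n)!\,(|Y|-n)! .
\]

Finally, let $\bar u(k)=N+1-u(k)$. Then $H_{\bar u}(i,j)=i-H_u(i,N-j)$, so
\begin{align}\label{eq:reflect}
\#\{u:H_u\le H_w\}=R(\bar w).
\end{align}
Thus one call to the oracle for \Rank\ gives $Q(X,Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
The condition in \eqref{eq:R} can be checked in polynomial time, so \Rank\ belongs to \#P. It is \#P-hard by Propositions~\ref{prop:arb}, \ref{prop:emp} and~\ref{prop:rank}.
\end{proof}

\subsection{From ranks to uniform samples}

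\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from \Rank. Given a permutation $w$ of $[n]$, consider on the grid $[n]\times[n]$ the polynomial
\[
W(x,y):=\sum_{f\text{ has }n\text{ points},\ H_f\ge H_w}\wt(f).
\]
Every $f$ in this sum has at least $i$ points in the first $i$ columns, and likewise for rows. Apply Lemma~\ref{lem:margins} with single columns and single rows as strips. After the substitution $x_i=z^{n+1-i}$, $y_j=z^{n+1-j}$, the coefficient of $z^{n(n+1)}$ in $W$ is $n!\,R(w)$. By Lemma~\ref{lem:mod}, it suffices to evaluate $W$ at given residues modulo a prime $\ell$. The primes needed are bounded by a polynomial in $n$.

Let $x_i,y_j$ be positive integers with $\sum_ix_i\le M$ and $\sum_jy_j\le M$. Put
\[
\xi_i=\frac{x_1+\cdots+x_i}{M},\qquad \eta_j=\frac{y_1+\cdots+y_j}{M},\qquad B_i=(\xi_i,\eta_{w(i)}).
\]
The boundary $b$ is a step function with $b(\xi_i,\eta_j)=H_w(i,j)$, and $F_n$ is monotone. So non-crossing is equivalent to $nF_n(\xi_i,\eta_j)\ge H_w(i,j)$ for all $i,j$. The case $i=j=n$ forces the whole sample into $[0,\xi_n]\times[0,\eta_n]$. It follows that
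\begin{align}\label{eq:W}
\NC(B_1,\ldots,B_n)=M^{-2n}\,W(x,y).
\end{align}

It remains to choose representatives of the residues that satisfy the promise. Put
\[
\alpha=\frac{\alpha_1+\alpha_2}{2},\qquad \delta=\alpha-\alpha_1,\qquad \theta=(1-\alpha)^{1/(2n)},\qquad M=\Big\lfloor\frac{2n^2\ell}{\delta}\Big\rfloor+1 .
\]
Choose $x_1$ and $y_1$ in $(\theta M,\theta M+\ell]$, and all other weights in $[1,\ell]$. The integer $\lfloor\theta M\rfloor$ can be found by bisection. Since $1-\theta\ge\alpha/(2n)>n\ell/M$, the sums of the weights are less than $M$.

Non-crossing occurs if the whole sample falls in $[0,\xi_1]\times[0,\eta_1]$, and it requires the whole sample to fall in $[0,\xi_n]\times[0,\eta_n]$. Hence
\[
1-\alpha=\theta^{2n}\le\NC(B_1,\ldots,B_n)\le\Big(\theta+\frac{n\ell}{M}\Big)^{2n}\le1-\alpha+\frac{2n^2\ell}{M}<1-\alpha_1 .
\]
So the promise holds, and \eqref{eq:W} gives $W(x,y)$.

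For the event $nF_n\le b$, take instead $\xi_i=1-(x_i+\cdots+x_n)/M$ and $\eta_j=1-(y_j+\cdots+y_n)/M$. The sample must then lie in $[\xi_1,1]\times[\eta_1,1]$, and the probability is $M^{-2n}Z_{H_w}(x,y)$. Lemma~\ref{lem:margins} extracts $n!\,\#\{u:H_u\le H_w\}$ from this polynomial, which is $n!\,R(\bar w)$ by \eqref{eq:reflect}. Let $x_n$ and $y_n$ be the two large weights. A sample contained in the upper right cell does not cross the boundary, so the same bounds verify the promise.
\end{proof}

\section{The classical statistics}\label{sec:classical}

For a discrete null distribution, a small change in the masses leaves the set of non-crossing configurations unchanged. So we can again evaluate a fixed polynomial at arbitrary residues. Here the cell weights need not have product form, and a permanent appears directly.

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Let $A$ be an $m\times m$ matrix with entries in $\{0,1\}$, and put $n=2m$. The atoms of our distributions are $(0,0)$, the points of $[m]^2$, and $(m+1,m+1)$. Let $v$ be the integer vector that equals $1$ at each atom $(i,i)$ with $i\in[m]$, equals $m$ at $(m+1,m+1)$, and vanishes at the other atoms. Let $F^0$ be the distribution function with masses $v/n$.

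A configuration is now a sequence $f$ of $n$ atoms. Call it admissible if $|H_f-nF^0|\le m$ on $\{0,\ldots,m+1\}^2$. For the statistic $D^+$, require only $H_f-nF^0\le m$. Let $P(q)$ be the sum, over admissible $f$, of the product of the weights $q_c$ of the points of $f$.

We first show that $P$ determines the permanent of $A$. Give the atom $(i,j)$ the weight $z^{2m+2-i-j}$, multiplied by $A_{ij}$ if $(i,j)\in[m]^2$. An admissible $f$ has at most $m+i$ points in columns $0,\ldots,i$ for each $i\le m$, and likewise for rows. By Lemma~\ref{lem:margins}, the coefficient of $z^{3m(m+1)}$ collects the admissible configurations with $m$ points at $(0,0)$ and with the other $m$ points forming a permutation of $[m]$. Every configuration of this form is admissible. Indeed, $H_f\le m+nF^0$ follows from its margins, and $H_f\ge m\ge nF^0-m$ everywhere on the grid. So this coefficient is $(n!/m!)\operatorname{per}(A)$.

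Next, let a prime $\ell$ and residues $\rho_c\in[1,\ell]$ be given. Put
\[
K_c=3(m^2+2)\,\ell\,v_c+\rho_c,\qquad N=\sum_cK_c .
\]
Then $K\equiv\rho\pmod\ell$. Let $F$ have masses $K/N$. It is a mixture of $F^0$ and another distribution, whose share is $\sum_c\rho_c/N<1/(3n)$. Hence $n\sup|F-F^0|<1/3$. Since $H_f-nF^0$ is integer-valued, the statistic of $f$ with respect to $F$ is at most
\[
\lambda:=(m+\tfrac12)/n
\]
exactly when $f$ is admissible.

In problem (a), the probability of not exceeding $\lambda$ is therefore $P(K)/N^n$. By Lemma~\ref{lem:mod}, these values give $\operatorname{per}(A)$.

In problem (b), take the pooled sample with $K_c$ observations at the atom $c$, and sample sizes $n$ and $N-n$. The pooled eCDF is $F$. If $G$ is the eCDF of the second sample, then $F_n-G=\frac{N}{N-n}(F_n-F)$. So the probability of not exceeding $\lambda N/(N-n)$ is
\[
\frac1{(N)_n}\sum_{f\text{ admissible}}\ \prod_c(K_c)_{n_c(f)},
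\]
where $n_c(f)$ is the number of points of $f$ at $c$. The sum is an integer polynomial in $K$ whose homogeneous part of degree $n$ is $P$. Lemma~\ref{lem:mod} again gives $\operatorname{per}(A)$.
\end{proof}

\section{Conclusion}

Exact one-sided non-crossing probabilities can be computed in polynomial time on the line, and they are \#P-hard in every higher dimension. Hardness does not need an irregular null distribution, a two-sided band, a boundary that fails to be a distribution function, or an extreme significance level. It also holds for ranks, where it determines the complexity of counting the elements of a lower interval in the strong Bruhat order. A general-purpose exact routine for bivariate Kolmogorov-Smirnov type tests is therefore out of reach unless $\mathrm{P}=\mathrm{NP}$.

Two questions are left open. First, our theorems allow either the boundary or the null distribution to vary. They do not cover a single fixed statistic under the uniform null, where the input is only the sample size and a threshold. Second, the reduction of Section~\ref{sec:key} relies on cancellation and does not preserve approximations. We do not know whether the non-crossing probability for an empirical boundary, or the number $R(w)$, can be approximated to small relative error in polynomial time.

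\appendix

\section{Reduction of the rank constraints to the block corners}\label{app:blocks}

The following is a form of the standard description of the Bruhat order on double cosets. We include a proof to keep the paper self-contained.

Split the columns of $[N]\times[N]$ into consecutive blocks, and do the same with the rows. A \emph{block corner} is a pair $(s,t)$ in which $s$ is $0$ or the last column of a block, and $t$ is $0$ or the last row of a block.

\begin{lemma}\label{lem:blocks}
Let $T$ be a table of nonnegative integers, indexed by pairs of blocks, whose margins are the block sizes. One can construct in polynomial time a permutation $w$ with block counts $T$ and with the following property. If a permutation $u$ satisfies $H_u\le H_w$ at all block corners, then $H_u\le H_w$ everywhere.
\end{lemma}

\begin{proof}
In column block $i$, allot the columns from left to right to the row blocks $1,2,\ldots$, giving $T_{ij}$ of them to row block $j$. In row block $j$, allot the rows from bottom to top to the column blocks in the same way. For each pair $(i,j)$, match the $T_{ij}$ allotted columns to the $T_{ij}$ allotted rows in increasing order. The resulting permutation $w$ is increasing on each column block, and $w^{-1}$ is increasing on each row block.

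Let $s_-+1,\ldots,s_+$ be a column block and let $s$ lie in it. For every permutation $u$ and every $t$,
\[
H_u(s,t)\le\min\{H_u(s_-,t)+s-s_-,\ H_u(s_+,t)\}.
\]
Equality holds for $u=w$, because the columns $k$ of the block with $w(k)\le t$ form an initial segment of the block. Hence $H_u\le H_w$ at $(s_-,t)$ and at $(s_+,t)$ implies $H_u\le H_w$ at $(s,t)$. The same argument applies with rows and columns exchanged.

The row version extends the inequality from the block corners to all $(s,t)$ with $s$ at the end of a column block. The column version then extends it to all $(s,t)$.
\end{proof}

\end{document}
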